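\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
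\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Multi-Geodesic Modeling with Three Points per Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-geodesic modeling is the problem of clustering data that lie near unknown geodesic submanifolds of a Riemannian manifold $M$. In a Euclidean space or a sphere, a $d$-dimensional cluster cannot be detected from fewer than $d+2$ points, and the known guarantee for general $M$ needs exponentially many points in $d$. This paper shows that curvature can remove the dependence on dimension altogether. For positive definite matrices, a polynomial-time algorithm recovers all clusters exactly from three points per cluster. The submanifolds may be of any type and may have any fixed fraction of the dimension of $M$. The noise may be adversarial and of constant relative size, and the numbers of clusters and outliers may be exponential in $\dim M$. The only randomness needed is a small random displacement of each cluster and outlier. We also determine which irreducible symmetric spaces of growing dimension admit this guarantee: they are exactly those whose isometry group has dimension $(2+o(1))\dim M$.
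\end{abstract}

\section{Introduction}

Covariance matrices, subspaces and rotations are points of Riemannian symmetric spaces, and many structural hypotheses about them describe geodesic submanifolds. For covariance matrices, examples include common principal components, a block structure in an unknown basis, invariance under an unknown group, and Kronecker structure \citep[see, e.g.,][]{wiesel}. \citet{WSL} introduced \emph{multi-geodesic modeling} (MGM), the task of clustering data sampled around several unknown geodesic submanifolds. It extends subspace clustering to curved spaces.

Their guarantee for two $d$-dimensional submanifolds rests on estimating tangent spaces in small balls. It therefore needs a sample of size at least exponential in $d$, it tolerates only very small noise, and it leaves some points unclassified. One would like MGM to be no harder than subspace clustering, where the number of points per cluster is about linear in $d$. We show that in many spaces it is much easier. Geodesic submanifolds are so scarce there that three points lying near one of them already reveal a cluster, and this event can be recognized efficiently in the presence of constant noise.

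\paragraph{Related Work.}
Guarantees for intersecting submanifolds of a Euclidean space were given by \citet{ACL}, \citet{ALZ}, \citet{GHL} and \citet{CLN}. Like the guarantee of \citet{WSL}, they need many points in small neighborhoods, and so exponentially many in $d$. For subspaces, \citet{CL} use affinities between $d+2$ points, while \citet{SC} and \citet{SEC} handle outliers and noise in random models. Since any $d+1$ points lie on a $d$-dimensional affine subspace, no general method can work with smaller clusters. \citet{MMC} fit special families of geodesic submanifolds to data in symmetric spaces.

The algebra behind our method is classical. A semisimple Lie algebra has two generators \citep{kuranishi}, and in the complex simple case one of them can be prescribed \citep{ionescu}. The closest geometric result is due to \citet{GKW}, who showed that most compact irreducible symmetric spaces of inner type are spanned by three generic points. Testing generation through invariant tensors of order four is known in quantum control \citep{ZS}, where \citet{BBZ} gave upper bounds on the distance to non-generating pairs. These results give no dimension-free tolerance to noise.

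Dimension-free statements go back to \citet{vN}, who used volume estimates to find matrices far from all reducible ones. Spectral gaps are known for independent Haar-distributed generators \citep{hastings,BC}. Clustering needs more: one generator is arbitrary, subalgebras of every type must be excluded, and the failure probability must be exponentially small in $\dim M$. We use an inequality of \citet{HT}, in the form given by \citet{pisier}. The idea of extracting many independent matrices from one by means of spectral windows appears in \citet{CB}.

\paragraph{Contributions.}
Theorem~\ref{thm:main} gives exact recovery in polynomial time from three points per cluster, at a constant level of adversarial noise, with exponentially many clusters and outliers. The algorithm does not know the number, the types or the dimensions of the submanifolds. Corollary~\ref{cor:smooth} applies this to a small random displacement of an arbitrary arrangement, as in the smoothed analysis of \citet{ST}. Theorem~\ref{thm:converse} shows that our condition on $M$ is also necessary.

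The main technical result is Proposition~\ref{prop:volume}. Together with Proposition~\ref{prop:zero}, it says that an arbitrary tangent vector of constant length and a random one are far from lying in any Lie triple system of proportional codimension, and that a semidefinite program certifies this. The probability of failure is $e^{-L\dim M}$ with $L$ as large as we please.

The results concern the dependence on dimension. The tolerated noise is a very small constant, and the semidefinite programs are large. Our theorem does not contain that of \citet{WSL}, which treats a fixed arrangement in an arbitrary manifold.

\section{Theoretical Preliminaries}

We describe the ambient spaces and then the data model. Background can be found in \citet{helgason} and \citet{knapp}.

\subsection{The Classical Symmetric Spaces}\label{sec:spaces}

Let $\fg\subset\R^{n\times n}$ be a simple Lie algebra from the list
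\[
\mathfrak{sl}(m,\FF),\quad \mathfrak{su}(r,q;\FF)\ (1\le r\le q),\quad \mathfrak{sp}(2m,\R),\quad \mathfrak{sp}(2m,\mathbb C),\quad \mathfrak{so}(m,\mathbb C),\quad \mathfrak{so}^*(2m),
\]
where $\FF\in\{\R,\mathbb C,\mathbb H\}$ and $\mathfrak{su}(r,q;\FF)$ stands for $\mathfrak{so}(r,q)$, $\mathfrak{su}(r,q)$ or $\mathfrak{sp}(r,q)$. We use the defining representation, regarded as real, in a basis in which $\fg$ is closed under transposition. Let $\fk$ and $\fp$ be the antisymmetric and symmetric parts of $\fg$. Put $D=\dim\fp$, and let $r$ be the rank, that is, the dimension of a maximal abelian subspace $\fa\subset\fp$.

For $\kappa\in\{1,\ii\}$ we call $M=\exp(\kappa\fp)$ a \emph{classical space}. It is totally geodesic in the positive definite matrices with the affine-invariant metric if $\kappa=1$, and in the unitary group if $\kappa=\ii$. Its dimension is $D$ and its isometry group has dimension $\dim\fg$. The maps $x\mapsto gxg$, $g\in M$, are isometries. Up to scale, every irreducible symmetric space of large dimension is locally isometric to a classical space. The main example is $\fg=\mathfrak{sl}(n,\R)$ with $\kappa=1$, which gives the space $\PD_n$ of positive definite matrices of determinant one.

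We write $\|Z\|$ and $\|Z\|_F$ for the spectral and Frobenius norms, and scale the metric so that the norm on $T_IM\cong\fp$ is
\[
|Z|=\|Z\|_F/\sqrt r .
\]
Elements of $\fp$ have at most $8r$ nonzero eigenvalues, so $|Z|\le3\|Z\|$ on $\fp$. Let
\[
\cB=\{Z\in\fp:\|Z\|\le1\},\qquad M_B=\exp(\kappa B\cB),
\]
where $B>0$, and $B\le1$ if $\kappa=\ii$. In $\PD_n$, the set $M_B$ consists of the matrices with eigenvalues in $[e^{-B},e^B]$. Its diameter is always at most $6B$. For $Z,Z'\in B\cB$, the Riemannian logarithm of $e^{\kappa Z'}$ at $e^{\kappa Z}$, translated to $I$, is
\[
F(Z,Z')=\kappa^{-1}\log\big(e^{-\kappa Z/2}e^{\kappa Z'}e^{-\kappa Z/2}\big).
\]

A \emph{family} is an infinite set of classical spaces, and limits along it are taken as $D\to\infty$. A family is \emph{balanced} if $\dim\fg/D\to2$. For $\mathfrak{su}(r,q;\FF)$, which gives the Grassmannians and their duals, counting dimensions yields
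\[
\frac{\dim\fg}{D}-2=\frac q{2r}\Big((1-r/q)^2+O(1/q)\Big).
\]
For the other types this quantity is $O(1/r)$. Hence a family is balanced if and only if $q/r\to1$ along its members of Grassmann type. Positive definite matrices, Siegel spaces, the classical compact groups and the Grassmannians $\mathrm G(2\ell,\ell)$ form balanced families. Spheres do not.

\subsection{Multi-Geodesic Modeling in General Position}\label{sec:model}

A \emph{geodesic submanifold} is a totally geodesic submanifold, possibly with boundary, that contains the shortest geodesic between two of its points whenever that geodesic is unique.

The indices $1,\dots,N$ are partitioned into unknown \emph{groups}. Each group is either a cluster or a single outlier. There are random points $x_1,\dots,x_N\in M_B$, and we observe $y_1,\dots,y_N\in M$. The model has parameters $0<\gamma<1$, $\delta>0$, $\rho>0$ and $\tau\ge0$.
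\begin{itemize}
\item[(M1)] Almost surely, the points $x_i$ of each cluster lie on a geodesic submanifold of dimension at most $(1-\gamma)D$, and some three of them have pairwise distances at least $\delta$.
\item[(M2)] For every $l$, conditionally on the points $x_i$ outside the group of $l$, the probability that $x_l$ lies in any given closed ball of radius $t$ is at most $(t/\rho)^D$.
\item[(M3)] $\dist(x_i,y_i)\le\tau$ for all $i$. Subject to this, the $y_i$ may be chosen by an adversary who sees all the $x_i$.
\end{itemize}
Points within a cluster may depend on each other arbitrarily, and no condition is placed on angles of intersection. Assumption (M2) says that different groups are in general position. Some assumption of this kind is needed. For example, if all the data are diagonal matrices, then the union of the clusters itself satisfies (M1).

\section{A Solution for the MGM Problem}

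Section~\ref{sec:stat} defines a statistic of three points. Section~\ref{sec:alg} presents the algorithm and its guarantees.

\subsection{Curvature Information}\label{sec:stat}

The tangent space at $I$ of a geodesic submanifold is invariant under the curvature tensor. In other words, it is a \emph{Lie triple system}: a subspace $\fs\subset\fp$ with $[[\fs,\fs],\fs]\subset\fs$. If $X,Y$ lie in a proper Lie triple system, they generate a proper subalgebra of $\fg$. We detect this by looking for tensors that are almost annihilated by $X$ and $Y$ but not by $\fg$.

Let $\cH=\R^{n\times n}\otimes\R^{n\times n}=(\R^n)^{\otimes4}$. Write $U_{(a)}$ for a matrix $U$ acting on the $a$th of the four factors. For $Z\in\R^{n\times n}$ define
\[
\pi(Z)(A\otimes A')=[Z,A]\otimes A'+A\otimes[Z,A'],\quad\text{that is,}\quad \pi(Z)=Z_{(1)}-Z^T_{(2)}+Z_{(3)}-Z^T_{(4)} .
\]
This is a representation of Lie algebras, with $\pi(Z^T)=\pi(Z)^T$ and $\|\pi(Z)\|\le4\|Z\|$. Let $\Sigma$ be a positive semidefinite operator on $\cH$. Its \emph{marginals} are the $n\times n$ matrices $\Sigma_a$ such that $\Tr(\Sigma_aU)=\Tr(\Sigma U_{(a)})$ for all $U$. Put
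\[
\|Z\|_\Sigma=\|\pi(Z)\Sigma^{1/2}\|_F,\qquad E_\Sigma(\fu)=\frac1n\sum_e\|e\|_\Sigma^2 ,
\]
where $e$ runs over a Frobenius-orthonormal basis of a subspace $\fu\subset\fg$. Let $\theta=c_0\gamma$, where $c_0\le1/200$ is the absolute constant fixed in Proposition~\ref{prop:zero}. Define
\begin{gather*}
\cR=\big\{\Sigma\succeq0:\ \Sigma_a\preceq I/n\ \text{ for } a=1,\dots,4,\quad E_\Sigma(\fg)\ge\theta\big\},\\
\Gamma(X,Y)=\min_{\Sigma\in\cR}\big(\|X\|_\Sigma^2+\|Y\|_\Sigma^2\big)^{1/2}.
\end{gather*}
Then $\Gamma(X,Y)^2$ is the value of a semidefinite program. The constraint on $E_\Sigma(\fg)$ excludes the tensors annihilated by all of $\fg$. The constraint on the marginals makes $\Gamma$ Lipschitz in the Riemannian metric.

\subsection{The Proposed Solution}\label{sec:alg}

The observations are first mapped to symmetric matrices by a matrix function $\psi$. We take $\psi=\log$ if $\kappa=1$, and $\psi(e^{\ii t})=\arcsin(\sin t)$ if $\kappa=\ii$.

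\begin{algorithm}[ht]
\caption{Geodesic clustering by triples}\label{alg}
\textbf{Input:} $y_1,\dots,y_N$ and the parameters $B,\gamma,\delta,\eps$.
\begin{enumerate}
\item Let $\hat Z_i$ be the point of $B\cB$ nearest to $\psi(y_i)$ in $|\cdot|$, and put $\hat X_{ij}=F(\hat Z_i,\hat Z_j)$.
\item Call $(i,j)$ \emph{separated} if $|\hat X_{ij}|\ge\delta/2$. For each separated pair and each $l$, compute $\Gamma(\hat X_{ij},\hat X_{il})$ with error at most $\eps/2$. Let $T_{ij}$ be the set of $l$ for which the result is at most $\eps$.
\item Call $(i,j,l)$ a \emph{seed} if $(i,j)$, $(j,l)$ and $(l,i)$ are separated, and $l\in T_{ij}$, $i\in T_{jl}$, $j\in T_{li}$.
\end{enumerate}
\textbf{Output:} the distinct sets $T_{ij}$, over all seeds $(i,j,l)$, as clusters, and all other indices as outliers.
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $B,\delta,\rho,\Lambda>0$ and $0<\gamma<1$. There are $\eps,\tau_0>0$, depending only on these five numbers, such that the following holds for $M=\PD_n$ with any $n\ge3$, and for all but finitely many members $M$ of any balanced family. If (M1)--(M3) hold with
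\[
\tau\le\tau_0\qquad\text{and}\qquad N\le e^{\Lambda D},
\]
then, with probability at least $1-e^{-\Lambda D}$, Algorithm~\ref{alg} outputs exactly the true clusters and the true outliers. Its running time is polynomial in $N$ and $D$.
\end{theorem}

The number three cannot be lowered, since any two points lie on a geodesic. The noise level has the largest possible order, since $M_B$ has bounded diameter. The bound on $N$ is also of the natural order: $M_B$ is covered by $e^{O(D)}$ balls of radius $\tau_0$, so with more groups than that the noise can merge points of different groups.

Assumption (M2) holds after a small random displacement of any arrangement.

\begin{corollary}\label{cor:smooth}
Let $M$ be any classical space, and let $x_1^*,\dots,x_N^*\in M_{B/2}$ be fixed points satisfying (M1). Let $0<\sigma\le B/2$. Move each group by the isometry $x\mapsto e^{-\kappa U/2}xe^{-\kappa U/2}$, where $U$ is uniform in $\sigma\cB$ and independent across groups. The resulting points lie in $M_B$ and satisfy (M1) and (M2) with $\rho=c_B\sigma$, where $c_B>0$ depends only on $B$. In particular, for $M$ as in Theorem~\ref{thm:main}, that theorem applies to them.
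\end{corollary}

The restriction to balanced families is necessary, whatever the algorithm.

\begin{theorem}\label{thm:converse}
If a family is not balanced, then there are $B,\gamma,\delta,\rho$ such that, on infinitely many of its members, a single distribution of the data satisfies (M1)--(M3) with $\tau=0$ for two different partitions. Every procedure therefore fails with probability at least $1/2$ for one of them.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Corollary~\ref{cor:smooth} and Theorem~\ref{thm:converse} are proved in Appendix~\ref{app:other}.

\paragraph{Computational Complexity.}
Besides matrix functions and $N$ convex projections, the algorithm solves at most $N^3$ semidefinite programs of order $n^4=O(D^2)$ to constant accuracy. Every $\Sigma\in\cR$ has trace at most one. The operator $\Sigma=I/(2n^4)$ has marginals $I/(2n)$, and by (F1) below it satisfies $E_\Sigma(\fg)=2\dim\fg/n^2\ge1/81>2\theta$. So $\cR$ contains a known ball of inverse polynomial radius, and the ellipsoid method solves each program in polynomial time \citep{GLS}.

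\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sec:zero} shows that $\Gamma$ vanishes on triples from one cluster. The main task is to show that $\Gamma(X,Y)$ is bounded below for a fixed $X$ and almost all $Y$. We fix the spectrum of $Y$ and move the randomness of its eigenvectors to $X$. Section~\ref{sec:mean} shows that for each single $\Sigma\in\cR$, a random rotation of $X$ of size $s$ makes $\|X\|_\Sigma$ at least of order $s$ on average.

The set $\cR$ is far too large for a union bound. However, if $\|Y\|_\Sigma$ is small, then $\Sigma$ is concentrated on a thin spectral subspace of $\pi(Y)$. Section~\ref{sec:shell} shows that the fluctuations are uniformly small on this subspace. Section~\ref{sec:volume} repeats the rotation at many scales, which makes the failure probability small enough to be used with (M2). Sections~\ref{sec:clean} and~\ref{sec:noisy} conclude the proof.

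\subsection{Notation}

The letters $c,C$ denote positive absolute constants. We fix a balanced family. ``For large $D$'' means for all but finitely many members, where the exceptions may depend on all fixed parameters. The following standard facts hold for large $D$; see \citet[Chapter VI and Appendix C]{knapp} for (F1) and (F3). Facts (F1) and (F2) also hold for $\PD_n$ with any $n\ge3$.

\begin{itemize}
\item[(F1)] We have $r\le n\le9r$, $r^2/2\le D\le5r^2$ and $\dim\fg\le3D$. The algebra $\fg$ acts irreducibly on $\R^n$. It equals $[\tilde\fg,\tilde\fg]$, where $\tilde\fg$ is defined by equations of the form $ZJ=JZ$ or $Z^TJ=-JZ$ with $J$ orthogonal.

\item[(F2)] Let $\cH^\fg$ be the space of tensors annihilated by $\pi(\fg)$. For $\xi\in\cH$ and $\Sigma=\xi\xi^T$,
\[
E_\Sigma(\fg)\ge c\,\dist(\xi,\cH^\fg)^2 .
\]
Indeed, $\sum_e\pi(e)^T\pi(e)$ is the Casimir operator of the trace form. On a complex irreducible constituent of highest weight $\lambda\ne0$ it acts as $\langle\lambda,\lambda\rangle+\sum_{\alpha>0}\langle\lambda,\alpha\rangle$. At least $r$ terms of the sum are nonzero, and each of these is at least $\langle\alpha,\alpha\rangle/2\ge c$.

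\item[(F3)] There are coordinates $a_1,\dots,a_m$ on $\fa$ and a set $\Omega$ of \emph{weights} of one of two forms. Either $m=r+1$, $\sum a_i=0$ and $\Omega=\{a_i\}$, or $m=r$ and $\Omega=\{\pm a_i\}$. The eigenvalues of $H\in\fa$ are the numbers $\mu(H)$, $\mu\in\Omega$, with a common multiplicity at most $4$, together with $o(r)$ zeros. The space $\fg$ is the orthogonal sum of the spaces
\[
\fg_\alpha=\{Z\in\fg:[H,Z]=\alpha(H)Z\text{ for all }H\in\fa\}.
\]
The \emph{main roots} $\alpha=\mu-\nu$, where $\mu,\nu\in\Omega$ and $\mu\ne\pm\nu$, have $1\le\dim\fg_\alpha\le4$. Other roots occur only in the second case, and have the form $\pm a_i$ or $\pm2a_i$ with multiplicities independent of $i$. Their root spaces and $\fg_0$ have total dimension $o(r^2)$.
\end{itemize}

For $\Sigma\in\cR$ we have $\|U_{(a)}\Sigma^{1/2}\|_F^2=\Tr(\Sigma_aU^TU)\le\|U\|_F^2/n$. Hence the seminorm $\|\cdot\|_\Sigma$ satisfies
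\begin{equation}\label{eq:lip}
\|Z\|_\Sigma\le4\|Z\|_F/\sqrt n\le4\min(|Z|,\|Z\|),
\end{equation}
and $\Gamma$ is $4$-Lipschitz in each variable with respect to $|\cdot|$. Since $\pi$ is a representation,
\begin{equation}\label{eq:bracket}
\|[Z,Z']\|_\Sigma\le4\|Z\|\,\|Z'\|_\Sigma+4\|Z'\|\,\|Z\|_\Sigma .
\end{equation}
The compact group $\cK=\exp\fk$ acts on $\fp$ by conjugation, and every orbit meets $\fa$. Conjugation by $k^{\otimes4}$, $k\in\cK$, preserves $\cR$. Thus $\Gamma(kXk^T,kYk^T)=\Gamma(X,Y)$.

For a subspace $\fu\subset\fg$, let $G_\fu=n^{-1/2}\sum_eg_ee$, where $e$ runs over an orthonormal basis and the $g_e$ are independent standard Gaussians. Then $\E\|G_\fu\|_\Sigma^2=E_\Sigma(\fu)$. The matrix $G_\fu$ is an orthogonal projection of a matrix with independent $\mathcal N(0,1/n)$ entries. By Jensen's inequality, $\E\|G_\fu\|\le2$ and $\E\|G_\fu\|^2\le C$.

The next lemma collects the properties of the logarithm map. It is proved in Appendix~\ref{app:chart}.

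\begin{lemma}\label{lem:chart}
There is $C_B\ge1$, depending only on $B$, such that in every classical space and for all $Z,Z',Z''\in B\cB$:
\begin{enumerate}
\item[(a)] $F(Z,Z')\in\fp$, $\|F(Z,Z')\|\le\|Z\|+\|Z'\|$ and $|F(Z,Z')|=\dist(e^{\kappa Z},e^{\kappa Z'})$.
\item[(b)] Each of $|F(Z,Z')-F(Z,Z'')|$, $|F(Z',Z)-F(Z'',Z)|$ and $\dist(e^{\kappa Z'},e^{\kappa Z''})$ lies between $|Z'-Z''|/C_B$ and $C_B|Z'-Z''|$.
\item[(c)] If $e^{\kappa Z},e^{\kappa Z'},e^{\kappa Z''}$ lie on a geodesic submanifold of dimension $d$, then $F(Z,Z')$ and $F(Z,Z'')$ lie in a Lie triple system of dimension $d$.
\item[(d)] $|\psi(y)-Z|\le2\dist(y,e^{\kappa Z})$ for all $y\in M$.
\end{enumerate}
\end{lemma}

\subsection{Vanishing of $\Gamma$ within a Cluster}\label{sec:zero}

The following argument needs no classification of geodesic submanifolds.

\begin{proposition}\label{prop:zero}
Assume (F1) and (F2), and let $c_0$ be a sufficiently small absolute constant. If $X,Y$ lie in a Lie triple system $\fs\subset\fp$ with $\dim\fs\le(1-\gamma)D$, then $\Gamma(X,Y)=0$.
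\end{proposition}

\begin{proof}
The Lie algebra $\fh=\fs+[\fs,\fs]$ is closed under transposition. So $\R^n$ is an orthogonal sum of irreducible $\fh$-modules. Let $V$ be one of largest dimension. We find $\xi\in\cH$ with $\pi(\fh)\xi=0$ and $\xi\xi^T\in\cR$.

\emph{Case 1: $\dim V\le2n/3$.} Some sum of the modules has dimension between $n/3$ and $2n/3$. Let $Q$ be its orthogonal projector, and put $T=2Q-I$ and $\xi=T\otimes I/n$. Then $\pi(\fh)\xi=0$, and all marginals of $\xi\xi^T$ equal $I/n$. The orthogonal projection of $T$ onto the commutant of $\fg$ is symmetric, so it is scalar by irreducibility. Therefore $\dist(\xi,\cH^\fg)^2=1-(\Tr T/n)^2\ge8/9$, and (F2) gives $\xi\xi^T\in\cR$.

\emph{Case 2: $\dim V>2n/3$.} Let $Q$ be the orthogonal projector onto $V$, and put $\fl=[Q\fh,Q\fh]$. This algebra is closed under transposition and normalized by $\fh$. It is nonzero, because commuting real matrices have an invariant subspace of dimension one or two, whereas $\dim V\ge3$.

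We claim that $\fl\subset\fg$. For each $J$ in (F1), the subspace $JV$ is $\fh$-invariant. It meets $V$ nontrivially because $\dim V>n/2$. So $JV=V$, and $J$ commutes with $Q$. It follows that $Q\fh\subset\tilde\fg$, which gives the claim. The symmetric part of $\fl$ lies in $Q\fs$, so
\[
p:=\dim\fl\le\dim\fk+(1-\gamma)D\le(1-\gamma/3)\dim\fg .
\]

Choose an orthonormal basis $l_1,\dots,l_p$ of $\fl$ in which each element is symmetric or antisymmetric. Put $P=\sum_jl_j\otimes l_j^T$. Identify $A\otimes A'$ with the operator $U\mapsto A\Tr(A'U)$ on $\R^{n\times n}$. Then $\pi(Z)$ becomes the commutator with $\ad Z$, and $P$ becomes the orthogonal projector onto $\fl$. For $Z\in\fh$, both $\ad Z$ and its adjoint $\ad Z^T$ preserve $\fl$. Hence $\pi(\fh)P=0$.

Multiplication of matrices is an equivariant map $\cH\to\R^{n\times n}$, so $\sum_jl_jl_j^T=\sum_jl_j^Tl_j$ commutes with $\fh$. This matrix is symmetric, is supported on $V$ and has trace $p$. So it equals $pQ/\dim V$. For $\xi=P/\sqrt{2p}$, all marginals of $\xi\xi^T$ are therefore $Q/(2\dim V)\preceq I/n$.

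Finally, $P$ lies in the invariant subspace $\fg\otimes\fg=\mathrm{End}(\fg)$. Its projection onto $\cH^\fg$ is a self-adjoint operator on $\fg$ that commutes with $\ad\fg$. As $\fg$ is simple, this operator is scalar. Thus $\dist(\xi,\cH^\fg)^2=\frac12(1-p/\dim\fg)\ge\gamma/6$, and (F2) gives $\xi\xi^T\in\cR$.
\end{proof}

\subsection{The Mean Effect of a Random Rotation}\label{sec:mean}

In Sections~\ref{sec:mean}--\ref{sec:volume} we fix $0<\delta_1\le1$, and call $X\in\fp$ \emph{admissible} if $\|X\|\le1$ and $|X|\ge\delta_1$. We write $A=G_\fk$.

\begin{lemma}\label{lem:mean}
There is $b=b(\gamma,\delta_1)\in(0,1]$ such that, for large $D$, every admissible $X$ and every $\Sigma\in\cR$ satisfy
\[
\|X\|_\Sigma^2+\E\|[A,X]\|_\Sigma^2\ge b^2 .
\]
\end{lemma}

\begin{proof}
Denote the left side by $\zeta^2$ and write $E$ for $E_\Sigma$. We bound $E(\fg)$ in terms of $\zeta$. We use the following property of the trace of a positive semidefinite form. If a linear map $\Phi:\fu_1\to\fu_2$ satisfies $\Phi\Phi^T\succeq t^2I$, then
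\begin{equation}\label{eq:trace}
\frac1n\sum_e\|\Phi e\|_\Sigma^2\ge t^2E(\fu_2),
\end{equation}
where $e$ runs over an orthonormal basis of $\fu_1$.

We may assume $X\in\fa$. Put $t=\delta_1/8$. Let $\fu$ be the sum of the $\fg_\alpha$ over the main roots with $|\alpha(X)|\ge t$, and let $\fv$ be the sum over the remaining main roots.

\emph{Part I: the space $\fu$.} It is closed under transposition, since $\fg_\alpha^T=\fg_{-\alpha}$. The map $\ad X$ interchanges $\fu\cap\fk$ and $\fu\cap\fp$, with singular values at least $t$. By \eqref{eq:trace} and \eqref{eq:bracket},
\[
t^2E(\fu\cap\fp)\le\zeta^2,\qquad t^2E(\fu\cap\fk)\le\E\|[X,G_{\fu\cap\fp}]\|_\Sigma^2\le C\big(E(\fu\cap\fp)+\zeta^2\big).
\]
Hence $E(\fu)\le C\delta_1^{-4}\zeta^2$.

\emph{Part II: the space $\fv$.} For each root $\alpha$ occurring in $\fv$, fix a representation $\alpha=\mu-\nu$. The numbers $\lambda(X)$, $\lambda\in\Omega$, lie in $[-1,1]$ and sum to zero. Therefore
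\[
\sum_{\lambda\in\Omega}(\lambda(X)-\mu(X))^2\ge\sum_{\lambda\in\Omega}\lambda(X)^2\ge\delta_1^2r/4 .
\]
There are at most $2r$ terms, so those with $|\lambda(X)-\mu(X)|<2t$ contribute at most $\delta_1^2r/8$. Each term is at most $4$. So at least $\delta_1^2r/32-4$ weights $\lambda\notin\{\pm\mu,\pm\nu\}$ satisfy $|\lambda(X)-\mu(X)|\ge2t$. For each such $\lambda$, the roots $\beta=\mu-\lambda$ and $\beta'=\lambda-\nu$ occur in $\fu$, and $\beta+\beta'=\alpha$.

Let $e\in\fg_\beta$ have $\|e\|_F=1$. Then $[e,e^T]\in\fa$ and $\Tr(H[e,e^T])=\beta(H)$ for $H\in\fa$. By (F3), $\Tr H^2=f\sum_ia_i(H)^2$ with $f\le8$, so $\alpha([e,e^T])=1/f$. Since $\alpha+\beta=2\mu-\nu-\lambda$ is neither a root nor zero, $[e,z]=0$ for $z\in\fg_\alpha$. The Jacobi identity now gives
\[
\|[e^T,z]\|_F^2=\langle[e,[e^T,z]],z\rangle=\langle[[e,e^T],z],z\rangle\ge\|z\|_F^2/8 .
\]
So $\Phi=\ad e:\fg_{\beta'}\to\fg_\alpha$ satisfies $\Phi\Phi^T\succeq I/8$.

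Let $G,G'$ be independent copies of $G_\fu$, expanded in a basis of root vectors. Distinct pairs $(\alpha,\lambda)$ give distinct pairs $(\beta,\beta')$. By \eqref{eq:trace}, for large $D$,
\[
\E\|[G,G']\|_\Sigma^2=\frac1{n^2}\sum_{e,e'}\|[e,e']\|_\Sigma^2\ge\frac{\delta_1^2r/32-4}{8n}\,E(\fv)\ge c\,\delta_1^2E(\fv).
\]
By \eqref{eq:bracket} and independence, the left side is at most $CE(\fu)$. Hence $E(\fv)\le C\delta_1^{-6}\zeta^2$.

\emph{Part III: conclusion.} By (F3) and \eqref{eq:lip}, the orthogonal complement of $\fu+\fv$ contributes $o(1)$ to $E(\fg)$. Thus $\theta\le E(\fg)\le C\delta_1^{-6}\zeta^2+o(1)$, and we may take $b^2=c\,\theta\delta_1^6$.
\end{proof}

\subsection{Concentration on a Thin Spectral Subspace}\label{sec:shell}

For $\omega,\eta\in(0,1)$, call $Y\in\fp$ \emph{$(\omega,\eta)$-diffuse} if every interval of length $\eta$ contains at most $\omega n$ eigenvalues of $Y$. The next lemma is proved in Appendix~\ref{app:diffuse}.

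\begin{lemma}\label{lem:diffuse}
For all $\omega\in(0,1)$ and $L>0$ there is $\eta=\eta(\omega,L)\in(0,1)$ such that, for large $D$, the elements of $\cB$ that are not $(\omega,\eta)$-diffuse have volume at most $e^{-LD}\vol\cB$.
\end{lemma}

We need the following inequality of \citet{HT}; see \citet[Corollary 4.5]{pisier}. Let $G_j$ be independent $k\times k$ matrices with independent centered complex Gaussian entries of variance $1/k$. For any fixed $p\times p$ matrices $T_j$,
\begin{equation}\label{eq:HT}
\E\Big\|\sum_jG_j\otimes T_j\Big\|\le C\Big(1+\sqrt{\tfrac{1+\log p}k}\Big)\max\Big(\Big\|\sum_jT_j^*T_j\Big\|,\Big\|\sum_jT_jT_j^*\Big\|\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:shell}
Fix $\omega,\eta\in(0,1)$. Let $Y$ be $(\omega,\eta)$-diffuse, and suppose that $\cR_Y=\{\Sigma\in\cR:\|Y\|_\Sigma\le\eta\sqrt\omega\}$ is nonempty. Let $X\in\cB$, $W=[A,X]$ and $0<s\le1$. For large $D$ and an absolute constant $C_1$,
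\[
\E\sup_{\Sigma\in\cR_Y}\Big|\,\|X+sW\|_\Sigma^2-\E\|X+sW\|_\Sigma^2\,\Big|\le C_1\sqrt\omega .
\]
\end{lemma}

\begin{proof}
For $u\in\mathbb Z$, let $P_u$ be the spectral projector of $Y$ for $[u\eta,(u+1)\eta)$. Its rank is at most $k=\lceil\omega n\rceil$. Put $Y'=\sum_uuP_u$. The operator $\pi(Y')$ has integer eigenvalues. Let $\Pi_j$ be its spectral projector for the eigenvalue $j$, and put $\Pi=\sum_{|j|\le2}\Pi_j$. The operators $\pi(Y)$ and $\eta\pi(Y')$ commute and differ by at most $2\eta$ in norm. So $\pi(Y)^2\succeq\eta^2(I-\Pi)$, and
\begin{equation}\label{eq:leak}
\Tr(\Sigma(I-\Pi))\le\omega\qquad\text{for all }\Sigma\in\cR_Y .
\end{equation}

\emph{Part I: a linear estimate.} We show that for every fixed symmetric matrix $U$,
\begin{equation}\label{eq:linear}
\E\|\Pi\,\pi(W)\pi(U)\,\Pi\|\le C\sqrt\omega\,\|U\| .
\end{equation}
It suffices to bound each term $\Pi_jW_{(a)}U_{(a')}\Pi_{j'}$, as there are $400$ of them. The norm of such a term is a convex function of $W$. The matrix $W$ is a centered Gaussian vector in $\R^{n\times n}$ with covariance at most $(4/n)I$. By Jensen's inequality we may replace it, at the cost of a constant factor, with a matrix $G$ that has independent complex Gaussian entries of variance $1/n$.

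Separate the $a$th factor from the other three. Then $\Pi_j=\sum_uP_u\otimes R_u$ and $\Pi_{j'}=\sum_vP_v\otimes R_{v+w}$ for a fixed integer $w$. Here the $R_u$ are spectral projectors of the sum of the other three terms of $\pi(Y')$. They belong to distinct eigenvalues, so they are mutually orthogonal.

If $a'\ne a$, the term equals
\[
\sum_{u,v}P_uGP_v\otimes T_{uv},\qquad T_{uv}=R_uU_{(a')}R_{v+w}.
\]
The blocks $P_uGP_v$ are independent, and we enlarge them to independent $k\times k$ Gaussian matrices $G_{uv}$ with entries of variance $1/n$. Since the $R_u$ are mutually orthogonal, the term is isometric to a compression of $\sum_{u,v}G_{uv}\otimes T_{uv}$. For the same reason, $\sum T_{uv}^*T_{uv}$ and $\sum T_{uv}T_{uv}^*$ have norm at most $\|U\|^2$. By \eqref{eq:HT} with $p=n^3$, the expected norm is at most $C\|U\|\sqrt{(k+\log n)/n}$.

If $a'=a$, the term equals $\sum_uP_uGUP_{u-w}\otimes R_u$. Its norm is at most $\max_u\|P_uGUP_{u-w}\|$. At most $n$ of these matrices are nonzero. Since $UP_{u-w}$ has rank at most $k$, each has norm at most $\|U\|$ times that of a Gaussian block of size at most $k\times k$. Gaussian concentration and a union bound give the same estimate as before. This proves \eqref{eq:linear} for large $D$.

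\emph{Part II: decoupling.} Let $W'$ be an independent copy of $W$. The matrices $W_\pm=(W\pm W')/\sqrt2$ are also independent copies of $W$, and
\[
\pi(W)^2-\pi(W')^2=\pi(W_+)\pi(W_-)+\pi(W_-)\pi(W_+).
\]
Apply Jensen's inequality, and then \eqref{eq:linear} conditionally on one of the two copies. This gives
\[
\E\big\|\Pi\big(\pi(W)^2-\E\pi(W)^2\big)\Pi\big\|\le C\sqrt\omega\,\E\|W\|\le C\sqrt\omega .
\]
Put $\Delta=\pi(X+sW)^2-\E\pi(X+sW)^2$. The last bound and \eqref{eq:linear} with $U=X$ yield $\E\|\Pi\Delta\Pi\|\le C\sqrt\omega$. We also have $\E\|\Delta\|\le C$.

The quantity inside the supremum is $|\Tr(\Sigma\Delta)|$. Write $\Delta=\Pi\Delta\Pi+(I-\Pi)\Delta+\Pi\Delta(I-\Pi)$. By \eqref{eq:leak}, $\Tr\Sigma\le1$ and the Cauchy--Schwarz inequality,
\[
|\Tr(\Sigma\Delta)|\le\|\Pi\Delta\Pi\|+2\sqrt\omega\,\|\Delta\|\qquad\text{for all }\Sigma\in\cR_Y .
\]
Taking expectations completes the proof.
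\end{proof}

\subsection{The Volume of the Set of False Matches}\label{sec:volume}

\begin{proposition}\label{prop:volume}
For every $L>0$ there is $\eps_1=\eps_1(\gamma,\delta_1,L)>0$ such that the following holds for large $D$, and also for $\PD_n$ with any $n\ge3$. For every admissible $X$,
\[
\vol\{Y\in\cB:\Gamma(X,Y)\le\eps_1\}\le e^{-LD}\vol\cB .
\]
\end{proposition}

\begin{proof}
Let $b$ be given by Lemma~\ref{lem:mean}, and put $h=b/1024$ and $s_j=h^j$. Let $J$ be an integer, to be chosen in terms of $b$ and $L$. Choose $\omega\in(0,1)$ with $2C_1\sqrt\omega\le\frac34b^2s_J^2$. Take $\eta=\eta(\omega,L+1)$ from Lemma~\ref{lem:diffuse}, and put
\[
\eps_1=\min(\eta\sqrt\omega,\ bs_J/16).
\]
Fix an $(\omega,\eta)$-diffuse $Y$. We show that, for Haar-distributed $k\in\cK$ and large $D$,
\begin{equation}\label{eq:orbit}
\P\big(\Gamma(kXk^T,Y)\le\eps_1\big)\le e^{-(L+1)D}.
\end{equation}
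If $\cR_Y$ is empty, so is this event. Otherwise put $\varphi(Z)=\min_{\Sigma\in\cR_Y}\|Z\|_\Sigma$. The event in \eqref{eq:orbit} implies $\varphi(kXk^T)\le bs_J/16$. By \eqref{eq:lip}, $\varphi$ is $4$-Lipschitz for the spectral norm and $(4/\sqrt n)$-Lipschitz for the Frobenius norm.

\emph{Part I: one scale.} Let $Z$ be admissible and let $s=s_j$ with $1\le j\le J$. By Lemma~\ref{lem:mean}, every $\Sigma\in\cR$ satisfies
\[
\E\|Z+s[A,Z]\|_\Sigma^2=\|Z\|_\Sigma^2+s^2\E\|[A,Z]\|_\Sigma^2\ge b^2s^2 .
\]
By Lemma~\ref{lem:shell} and Markov's inequality, $\varphi(Z+s[A,Z])\ge bs/2$ with probability at least $1/2$. This random variable is an $(8s/n)$-Lipschitz function of the standard Gaussians that define $A$. Gaussian concentration and (F1) give
\[
\P\big(\varphi(Z+s[A,Z])\le bs/4\big)\le e^{-b^2n^2/2048}\le e^{-cb^2D}.
\]
Let $\tilde A$ be $A$ conditioned on $\|A\|\le4$, an event of probability at least $1/2$. Put $Z'=e^{s\tilde A}Ze^{-s\tilde A}$. Taylor's formula gives
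\[
\|Z'-Z\|\le8s,\qquad\|Z'-Z-s[\tilde A,Z]\|\le32s^2 .
\]
Since $4\cdot32s^2\le bs/8$, we obtain
\begin{equation}\label{eq:onescale}
\P\big(\varphi(Z')\le bs/8\big)\le2e^{-cb^2D}.
\end{equation}

\emph{Part II: many scales.} Let $\tilde A_1,\dots,\tilde A_J$ be copies of $\tilde A$, independent of each other and of $k$. Put
\[
Z_0=kXk^T,\qquad Z_j=e^{s_j\tilde A_j}Z_{j-1}e^{-s_j\tilde A_j}.
\]
Every $Z_j$ is admissible. By invariance of Haar measure, $Z_J$ has the same law as $Z_0$. Moreover, $\|Z_J-Z_j\|\le8\sum_{i>j}s_i\le16hs_j$. So if $\varphi(Z_J)\le bs_J/16$, then
\[
\varphi(Z_j)\le bs_j/16+64hs_j=bs_j/8\qquad\text{for every }1\le j\le J .
\]
By \eqref{eq:onescale}, each of these $J$ events has probability at most $2e^{-cb^2D}$ conditionally on $Z_0,\dots,Z_{j-1}$. Hence
\[
\P\big(\varphi(kXk^T)\le bs_J/16\big)\le2^Je^{-cJb^2D}.
\]
Choosing $J$ with $cJb^2\ge L+2$ proves \eqref{eq:orbit}.

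Now let $Y$ be uniform in $\cB$ and independent of $k$. Then $k^TYk$ is uniform in $\cB$, and $\Gamma(X,k^TYk)=\Gamma(kXk^T,Y)$. By \eqref{eq:orbit} and Lemma~\ref{lem:diffuse}, the relative volume in question is at most $2e^{-(L+1)D}\le e^{-LD}$.

\emph{Part III: the remaining spaces $\PD_n$.} These are finitely many, so it suffices to treat a fixed $n\ge3$ and decrease $\eps_1$. Let $X\in\fp$ be nonzero. For almost every $Y$, the differences $\lambda_i-\lambda_j$, $i\ne j$, of its eigenvalues are distinct and nonzero. Also, $X$ has no zero off-diagonal entry in the eigenbasis of $Y$, because each such entry is a nonzero analytic function of the basis. Polynomials in $\ad Y$ applied to $X$ then give all off-diagonal matrix units, so $X$ and $Y$ generate $\mathfrak{sl}(n,\R)$. By \eqref{eq:bracket}, the null space of $\|\cdot\|_\Sigma$ in $\fg$ is a subalgebra, and it is proper when $\Sigma\in\cR$. Hence $\Gamma(X,Y)>0$ for almost every $Y$. So the volume in question tends to zero with $\eps_1$. The convergence is uniform in $X$, since $\Gamma$ is Lipschitz and the admissible set is compact.
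\end{proof}

\subsection{The Values of $\Gamma$ on the Noiseless Data}\label{sec:clean}

Write $x_i=e^{\kappa Z_i}$ with $Z_i\in B\cB$, and put $X_{ij}=F(Z_i,Z_j)$. By Lemma~\ref{lem:chart}(c) and Proposition~\ref{prop:zero},
\begin{equation}\label{eq:same}
\Gamma(X_{ij},X_{il})=0\quad\text{whenever $i,j,l$ belong to one cluster.}
\end{equation}
Apply Proposition~\ref{prop:volume} with
\[
\delta_1=\min\big(1,\delta/(12B)\big),\qquad L=4\Lambda+\log\big(1+18BC_B^2/\rho\big),
\]
and put $\eps=\min(3B\eps_1/4,\,B,\,\delta)$. We claim that, with probability at least $1-e^{-\Lambda D}$,
\begin{equation}\label{eq:diff}
\Gamma(X_{ij},X_{il})>2\eps\quad\text{whenever $|X_{ij}|\ge\delta/4$ and neither $i$ nor $j$ is in the group of $l$.}
\end{equation}

Fix $i,j$ outside the group of $l$, and condition on all points outside that group. Suppose $|X_{ij}|\ge\delta/4$, so that $X_{ij}/(3B)$ is admissible. Let
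\[
\mathcal Y=\big\{F(Z_i,Z):Z\in B\cB,\ \Gamma(X_{ij},F(Z_i,Z))\le2\eps\big\},
\]
and let $\mathcal N\subset\mathcal Y$ be a maximal subset with pairwise distances greater than $\eps$ in $|\cdot|$. The sets $Y+(\eps/6)\cB$, $Y\in\mathcal N$, are disjoint. Their elements $Y'$ satisfy $\|Y'\|\le3B$ and $\Gamma(X_{ij},Y')\le4\eps$. Since $\Gamma$ is homogeneous of degree one, Proposition~\ref{prop:volume} gives
\[
\#\mathcal N\le(18B/\eps)^De^{-LD}.
\]
By Lemma~\ref{lem:chart}(b), the event $X_{il}\in\mathcal Y$ confines $x_l$ to $\#\mathcal N$ balls of radius $C_B^2\eps$. By (M2), its conditional probability is at most
\[
(18BC_B^2/\rho)^De^{-LD}\le e^{-4\Lambda D}.
\]
A union bound over at most $N^3\le e^{3\Lambda D}$ triples proves \eqref{eq:diff}.

\subsection{Conclusion of Theorem~\ref{thm:main} for the Noisy Data}\label{sec:noisy}

Put $\tau_0=\eps/(64C_B)$ and assume \eqref{eq:same} and \eqref{eq:diff}. The rest of the argument is deterministic, so it holds for every choice of the noise. Projection onto the convex set $B\cB$ does not increase distances. Lemma~\ref{lem:chart}(b) and (d) therefore give
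\[
|\hat Z_i-Z_i|\le2\tau,\qquad|\hat X_{ij}-X_{ij}|\le4C_B\tau\le\eps/16 .
\]
So every separated pair has $|X_{ij}|\ge\delta/4$, and every pair with $|X_{ij}|\ge\delta$ is separated. Each value computed in Step~2 is within $\eps$ of $\Gamma(X_{ij},X_{il})$.

If a separated pair $(i,j)$ lies in a cluster, then $T_{ij}$ equals that cluster, by \eqref{eq:same} and \eqref{eq:diff}. By (M1), every cluster therefore contains a seed. Conversely, the indices of a seed are distinct. If they do not lie in one cluster, then the group of one of them contains neither of the other two. By \eqref{eq:diff}, that index fails its test in Step~3, a contradiction. So every seed lies in a cluster, and the output is exactly the true partition. The running time was bounded in Section~\ref{sec:alg}. \qed

\section{Conclusions}

Multi-geodesic modeling was introduced as a curved version of subspace clustering. In balanced symmetric spaces the two problems behave very differently. Curvature restricts geodesic submanifolds so strongly that three noisy points identify a cluster of nearly any dimension, and among irreducible symmetric spaces of growing dimension the balanced ones are exactly those with this property.

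Three questions remain. Our proof bounds $\log(1/\tau_0)$ by a polynomial in $1/\rho$ for large $D$, and we do not know whether $1/\tau_0$ itself can be taken polynomial. It would be useful to replace the semidefinite program with a cheaper test. It is also open what the best guarantee is for unbalanced Grassmannians, where Theorem~\ref{thm:converse} shows that the model must be strengthened.

\appendix

\section{Supplementary Details for the Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:chart}}\label{app:chart}

If $U,U'$ are normal matrices and $\phi$ is Lipschitz on the union of their spectra, then
\begin{equation}\label{eq:normal}
\|\phi(U)-\phi(U')\|_F\le\mathrm{Lip}(\phi)\,\|U-U'\|_F .
\end{equation}
To see this, compare the matrix entries of both differences between an eigenbasis of $U$ and an eigenbasis of $U'$.

(a) Put $t=\|Z\|+\|Z'\|$. The spectrum of $e^{-\kappa Z/2}e^{\kappa Z'}e^{-\kappa Z/2}$ lies in $\exp(\kappa[-t,t])$. For $\kappa=1$, bound the norms of this matrix and of its inverse. For $\kappa=\ii$, note that $e^{\ii U}$ moves each unit vector through a spherical distance at most $\|U\|$, and that $t\le2<\pi$. So $F$ is well defined and $\|F(Z,Z')\|\le t$.

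The function $u\mapsto F(uZ,uZ')$ is analytic on $[0,1]$. For small $u$ it takes values in $\fp$, because the symmetric Baker--Campbell--Hausdorff series contains only brackets of odd degree. Hence $F(Z,Z')\in\fp$. The curve $e^{\kappa uF(Z,Z')}$, $0\le u\le1$, is the unique shortest geodesic between its endpoints among positive definite or unitary matrices, and it lies in $M$. This gives the distance formula.

(b) By \eqref{eq:normal}, the exponential and the logarithm are bi-Lipschitz on the relevant sets of matrices, with constants depending only on $B$. The same holds for multiplication by $e^{\pm\kappa U/2}$, $U\in B\cB$. This gives both bounds for the first quantity and the upper bound for the second. The third quantity is the first with $Z=Z'$. For the remaining lower bound, put $x=e^{\kappa Z}$ and $g=e^{-\kappa Z'/2}$. Then
\[
(x^{1/2}gx^{1/2})^2=x^{1/2}e^{\kappa F(Z',Z)}x^{1/2}.
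\]
The normal matrix $x^{1/2}gx^{1/2}$ has spectrum in $\exp(\kappa[-3B/2,3B/2])$. Squaring has a Lipschitz inverse on this set, since $3B/2<\pi/2$ when $\kappa=\ii$. So $g$, and hence $Z'$, is a Lipschitz function of $F(Z',Z)$.

(c) Move the submanifold by the isometry $x\mapsto e^{-\kappa Z/2}xe^{-\kappa Z/2}$. By the proof of (a), its image contains the geodesic segments from $I$ with velocities $F(Z,Z')$ and $F(Z,Z'')$. Its tangent space at $I$ is the required Lie triple system.

(d) For $\kappa=1$, the logarithm does not increase distances \citep[Chapter 6]{bhatia}. For $\kappa=\ii$, we have $\psi(e^{\ii Z})=Z$, and $\psi$ is $(\pi/2)$-Lipschitz on the unit circle. Now use \eqref{eq:normal} and $|y-x|\le\dist(y,x)$. \qed

\subsection{Proof of Lemma~\ref{lem:diffuse}}\label{app:diffuse}

Put $\cB_\fa=\cB\cap\fa$. By the integration formula in polar coordinates on $\fp$ \citep[Chapter I, \S5]{helgason2}, the spectrum of a uniform element of $\cB$ has the law of the spectrum of $H\in\cB_\fa$ drawn with density proportional to
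\[
w(H)=\prod_{\alpha>0}|\alpha(H)|^{\dim\fg_\alpha}.
\]
The exponents sum to at most $D$, and each base is at most $2$.

We first bound the normalizing integral. Let $H_0$ have coordinates $a_i=i/(2m)$, shifted to have sum zero in the first case of (F3). On the set $H_0+\cB_\fa/(8m)\subset\cB_\fa$, the roots $a_i\pm a_j$ that occur have modulus at least $|i-j|/(4m)$. The roots $a_i$ and $2a_i$, if they occur, have modulus at least $i/(4m)$ and multiplicity at most $D/m$. We have
\[
\sum_{i<j}\log\frac{4m}{j-i}\le Cm^2,\qquad\sum_i\log\frac{4m}i\le Cm,
\]
so $w\ge e^{-CD}$ on this set. Its relative volume is $(8m)^{-r}\ge e^{-CD}$. Hence the average of $w$ over $\cB_\fa$ is at least $e^{-CD}$.

Suppose that an interval of length $\eta$ contains more than $\omega n$ eigenvalues of $H$. By (F3), for large $D$ at least $\omega r/10$ of the numbers $a_i(H)$ lie in a single interval of length $\eta$. Their differences are values of roots, so $w(H)\le2^D\eta^{c\omega^2D}$. The relative volume of the non-diffuse set is therefore at most $(e^C\eta^{c\omega^2})^D$. This is at most $e^{-LD}$ for $\eta=\exp(-(L+C)/(c\omega^2))$. \qed

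\section{Proofs of Corollary~\ref{cor:smooth} and Theorem~\ref{thm:converse}}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:smooth}}

We first compare two volumes, using Lebesgue measure for the Frobenius norm. A standard Gaussian vector in $\fp$ lies in $4\sqrt n\,\cB$ with probability at least $1/2$. So $\vol\cB\ge\frac12(2\pi/(16n))^{D/2}$. On the other hand, $\vol\{Z\in\fp:|Z|\le1\}\le(2\pi er/D)^{D/2}$. Every classical space has $nr\le CD$, so
\begin{equation}\label{eq:ratio}
\vol\{Z\in\fp:|Z|\le1\}\le C^D\vol\cB .
\end{equation}

Write $x_l^*=e^{\kappa Z_l^*}$ with $\|Z_l^*\|\le B/2$. The displaced point is $x_l=e^{\kappa F(U,Z_l^*)}$, which lies in $M_B$ by Lemma~\ref{lem:chart}(a). Isometries preserve (M1). By Lemma~\ref{lem:chart}(b), the values of $U$ for which $x_l$ lies in a given ball of radius $t$ form a set of diameter at most $2C_B^2t$ in $|\cdot|$. By \eqref{eq:ratio}, this set has probability at most $(2CC_B^2t/\sigma)^D$. Since $U$ is independent of the other groups, (M2) follows. \qed

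\subsection{Proof of Theorem~\ref{thm:converse}}

By Section~\ref{sec:spaces}, there is $0<\chi\le1$ such that infinitely many members have $\fg=\mathfrak{su}(r,q;\FF)$ with $q\ge(1+\chi)r$. Identify $\fp$ with $\FF^{q\times r}$, and put
\[
k=\min\big(r,\lfloor(q-r)/2\rfloor\big),\qquad\gamma=\frac{\chi}{2(1+\chi)},\qquad B=1 .
\]
For large $D$ we have $k\ge\chi r/3$. For an $\FF$-subspace $V\subset\FF^q$ of dimension $r+k$, let $\fp_V$ consist of the matrices with columns in $V$. The set $S_V=\exp(\kappa\fp_V)$ is a component of the fixed set of the isometry induced by the reflection in $V$. So it is a geodesic submanifold. Its dimension is $(r+k)D/q\le(1-\gamma)D$.

Let $X\in\FF^{q\times r}$ have rank $k$, with all nonzero singular values equal to $1/2$. Then $|X|\ge\delta:=\sqrt{\chi/6}$. Take the cluster $e^{-\kappa X},I,e^{\kappa X}$, which lies in some $S_V$, and one outlier at $I$. Displace these two groups as in Corollary~\ref{cor:smooth} with $\sigma=1/2$, and add no noise. The resulting four points satisfy the model with the partition $\{1,2,3\},\{4\}$.

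Now apply the inverse of the cluster's isometry to all four points. They become $e^{-\kappa X},I,e^{\kappa X},e^{\kappa Y}$ for some $Y\in\fp$. The columns of $X$ and $Y$ span at most $r+k$ dimensions, so all four points lie in some $S_V$. Hence (M1) holds for the single cluster $\{1,2,3,4\}$. Assumption (M2) for this partition follows by averaging the conditional bounds for the first one. \qed

\end{document}
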